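# What Does a Plug-in Solver Cost without Anchor States?

Claude

*Autonomous unpublished manuscript*

## Abstract

The plug-in approach to reinforcement learning estimates a transition matrix without looking at the reward and passes the resulting MDP to a planner. For linear transition models with $K$ anchor states, Cui and Yang (2020) showed that $\widetilde O(KH^3/\epsilon^2)$ samples suffice, where $H=1/(1-\gamma)$. We determine the cost of the best possible plug-in estimator when anchors are not assumed. For large state spaces, its minimax sample complexity is $\widetilde\Theta(K|\mathcal S|H/\epsilon)$. This is proportional to the number of parameters of the model, although a near-optimal policy can be learned with no dependence on $|\mathcal S|$. For every fixed feature set, we show that the cost is the smaller of $|\mathcal S|$ and the number of approximate anchors, up to polynomial factors and a polynomial change of accuracy. A similar characterization holds for nonlinear function classes. Approximate anchors are therefore necessary as well as sufficient for a sample-efficient plug-in solver.

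## 1 Introduction

Model-based reinforcement learning (RL) separates learning from planning. The learner builds an empirical Markov decision process (MDP) from observed transitions, and any solver can then be run on it with the reward of interest. This plug-in approach is minimax optimal for tabular MDPs, even when there are far too few samples to estimate the transition matrix (Agarwal et al., 2020; Li et al., 2020).

Cui and Yang (2020) asked whether the same holds in feature-based RL. They answered positively when every feature vector is a convex combination of $K$ anchors. Without anchors, their estimate can have negative entries, so it is not an MDP and each solver needs its own analysis. They also asked whether an empirical model can be built under general function approximation. Their counterexample concerns one estimator, which leaves open whether adaptive sampling, projection or maximum likelihood could do better.

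> *How many samples does the best plug-in estimator need, and for which features is this number independent of the state space?*

We answer both parts. We allow any estimator that does not see the reward and outputs a stochastic matrix. As in the work above, the reward is an arbitrary bounded function, and success is required with high probability for each reward separately. Write $S=|\mathcal S|$.

- **The minimax rate.** There are features for which every such estimator needs $\widetilde\Omega(KSH/\epsilon)$ samples (Theorem 1). A new estimator attains this rate for all features, up to a term that is only logarithmic in $S$ (Theorem 2).
- **Every feature set.** One can either interpolate between approximate anchors or estimate the whole model. For every feature set and every $S$, the cheaper option is optimal up to polynomial factors and a polynomial change of accuracy (Theorem 3).
- **Every function class.** Beyond linear models, a sample-efficient plug-in solver exists exactly when there are few approximate anchors (Theorem 4).

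The cost comes entirely from requiring the output to be an MDP. Without that requirement, $\mathrm{poly}(K,H,1/\epsilon)$ samples drawn in ignorance of the reward suffice (Proposition 1).

**Table 1.** Samples for an $\epsilon$-optimal policy, with logarithms omitted.

| Method | Sample complexity | Problem type | Builds an MDP |
|---|---|---|---|
| Agarwal et al. (2020); Li et al. (2020) | $S\lvert\mathcal A\rvert H^3/\epsilon^2$ | Tabular | Yes |
| Cui and Yang (2020); Wang et al. (2021) | $KH^3/\epsilon^2$ | Linear, with anchors | Yes |
| Kitamura et al. (2023) | $K^2H^3/\epsilon^2$ | Linear, with linear reward | No |
| Lower bound (this work) | $KSH/\epsilon$ | Linear | Yes |
| Algorithm 1 (this work) | $KSH/\epsilon+K^2H^4/\epsilon^2$ | Linear | Yes |

## 2 Related Work

**Generative Model.** The tabular plug-in approach was analyzed by Azar et al. (2013), Agarwal et al. (2020), Li et al. (2020) and Zurek and Chen (2026). Yang and Wang (2019) obtained the optimal rate for linear transition models with anchors. The plug-in results of Cui and Yang (2020), Wang et al. (2021) and Yin and Wang (2021) for these models all use anchors. Value-based algorithms do not need them (Lattimore et al., 2020; Kitamura et al., 2023).

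Our learners are reward-agnostic in the sense of Zhang et al. (2020). Jin et al. (2020) showed that succeeding for all rewards *simultaneously* costs an extra factor of $S$. Our lower bounds hold under the weaker requirement of one reward at a time, for which tabular and anchor models pay no such factor.

**Function Approximation RL.** Empirical models with nonnegative interpolation weights go back to averagers and kernel-based RL (Gordon, 1995; Ormoneit and Sen, 2002). Signed weights lead to pseudo-MDPs (Yao et al., 2014; Pires and Szepesvári, 2016). These papers analyze particular constructions, whereas our lower bounds cover all of them. They also support value-aware model learning (Farahmand et al., 2017).

We borrow potential-based reward shaping from Ng et al. (1999) and the optimal-design argument from Kiefer and Wolfowitz (1960). Hiding light elements among heavy ones is an idea from distribution testing (Batu et al., 2013). For linear classes, our anchor sets are essentially the width coresets of Agarwal et al. (2004).

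## 3 Preliminaries

**Discounted Markov Decision Process.** An MDP $(\mathcal S,\mathcal A,P,r,\gamma)$ has finite state and action spaces, rewards in $[0,1]$, and $\gamma\in[1/2,1)$. Policies are stationary. A policy $\pi$ is $\epsilon$-optimal if $V^\pi(s)\ge V^*(s)-\epsilon$ for all $s$. We write
$$H=\frac1{1-\gamma},\qquad \eta=\frac{\epsilon}{H},\qquad \xi=\frac{\epsilon}{4H^3}.$$

**Feature-based Transition Model.** A known map $\phi$ sends $\mathcal S\times\mathcal A$ onto a finite feature set $X$, and $P(\cdot|s,a)=P_{\phi(s,a)}$. Let $\mathcal F$ be a class of functions $X\to[0,1]$ that contains $\beta f+\beta'(1-f)$ whenever $f\in\mathcal F$ and $\beta,\beta'\in[0,1]$. We call $P$ an *$\mathcal F$-model* if $x\mapsto P_xg$ belongs to $\mathcal F$ for all $g\in[0,1]^{\mathcal S}$. This is the transition part of the assumption of Wang et al. (2020).

In the *linear case*, $X$ spans $\mathbb R^K$ and $\mathcal F$ consists of all linear functions with values in $[0,1]$ on $X$. The $\mathcal F$-models are then exactly the linear transition models $P_x(y)=\langle x,\psi(y)\rangle$. We assume that constant functions are linear on $X$, since otherwise no such model exists.

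**Generative Model Oracle.** A query $x\in X$ returns a fresh sample from $P_x$. Queries may be adaptive.

**Plug-in Solver Approach.**

**Definition 1** (Plug-in learner). A plug-in learner knows $\mathcal S,\mathcal A,\phi,\mathcal F,\gamma$, queries the oracle, and outputs a stochastic matrix $\widehat P$. It is *$(\epsilon,\delta)$-correct* if, for each $\mathcal F$-model $P$ and each reward $r$, with probability at least $1-\delta$ the optimal policies of $\widehat M=(\mathcal S,\mathcal A,\widehat P,r,\gamma)$ are $\epsilon$-optimal in the true MDP. We let $N(\mathcal F,S)$ be the least $n\ge1$ such that a correct learner with $n$ queries exists for every $\mathcal A$ and $\phi$.

The matrix $\widehat P$ need not be an $\mathcal F$-model, and pairs with equal features may receive different rows. Our lower bounds hold however the solver breaks ties.

## 4 Empirical Model Construction

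We begin with two elementary constructions, governed by the following quantities.

**Definition 2** (Anchor number). $\mathrm{An}(\tau)$ is the least size of a set $\mathcal K\subseteq X$ such that each $x\in X$ has a probability vector $\lambda^x$ on $\mathcal K$ with
$$\Big|f(x)-\sum_{z\in\mathcal K}\lambda^x_zf(z)\Big|\le\tau\qquad\text{for all }f\in\mathcal F.$$

The anchor-state assumption with $K$ anchors says that $\mathrm{An}(0)\le K$.

**Definition 3** (Regression complexity). $R\ge1$ is the least length of a fixed list $z_1,\dots,z_R\in X$ with the following property. From independent $\mathrm{Bernoulli}(f(z_i))$ observations, any $f\in\mathcal F$ can be estimated within $\xi$ in sup norm with probability at least $3/4$.

**Proposition 1.** *For every class $\mathcal F$:*

1. *Interpolating between anchors gives $N(\mathcal F,S)\le \mathrm{An}(\xi)\lceil\xi^{-2}\log(2\mathrm{An}(\xi)/\delta)\rceil$.*
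2. *Estimating the whole model gives $N(\mathcal F,S)=O(R(S+\log(1/\delta)))$.*
3. *If no empirical MDP is required, $RH\,\mathrm{polylog}(H/(\epsilon\delta))$ samples drawn without knowing $r$ give an $\epsilon$-optimal policy with probability $1-\delta$.*

*In the linear case, $R=O(K^3\xi^{-2}\log(2K))$.*

The sharp rate for linear models needs a finer estimator. We first form a signed estimate with little negative mass. We then project it onto the simplex in a norm adapted to value functions.

Given $q:X\times\mathcal S\to(0,\infty)$ and a distribution $\nu$ on $X$, put $A_y(\nu)=\sum_z\nu(z)zz^\top/q(z,y)$. Let $\nu'$ maximize $\log\det\sum_z\nu(z)zz^\top$, and let $\nu''$ maximize $\sum_y\log\det A_y(\nu)$. Set
$$\nu_q=\frac{\nu'+\nu''}{2},\qquad A_y=A_y(\nu_q),\qquad \ell(x,y)=x^\top A_y^{-1}x,\qquad w_x(z,y)=\frac{x^\top A_y^{-1}z}{q(z,y)}.$$
A *$q$-sample* is a pair $(Z,Y)$ with $Z\sim\nu_q$ and $Y\sim P_Z$. For a reward $r$, define
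$$\mathcal V_r=\Big\{s\mapsto\max_a\,[r(s,a)+\gamma h(\phi(s,a))]\ :\ h\text{ linear},\ 0\le h\le H\text{ on }X\Big\}.$$
Let $\mathcal U=\mathrm{conv}(\mathcal V_0\cup-\mathcal V_0)$ and $\mathcal G=\mathcal U+[-1,1]^{\mathcal S}$. Neither set depends on the reward.

**Algorithm 1** (Plug-in model without anchors). Let $C$ be a large absolute constant. Set $\zeta=\eta/100$, $\iota=\lceil C\log(2K|X|SH/(\epsilon\delta))\rceil$, $B=6KH/\zeta$, and
$$n_0=\lceil64KS/\zeta\rceil,\qquad n_1=\lceil KS/\zeta+CK^2H^2\iota/\zeta^2\rceil.$$

1. Start from $q\equiv1$ and repeat the following $\lceil\log_2(2S/\zeta)\rceil$ times.
   - Draw $\iota$ groups of $n_0$ $q$-samples.
   - Let $p(x,y)$ be the median of the group averages of $w_x(Z,Y)\mathbf 1\{Y=y\}$.
   - Replace $q$ by $\max\{p+2\sqrt{\ell/n_0},\ q/2\}$.
2. Draw $n_1$ $q$-samples. With $\bar w_x$ denoting $w_x$ clipped to $[-B,B]$, put $\widetilde P_x=\frac1{n_1}\sum_i\bar w_x(Z_i,Y_i)\,\delta_{Y_i}$.
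3. For each $x$, output a probability vector $\widehat P_x$ minimizing $\max_{g\in\mathcal G}(\widehat P_x-\widetilde P_x)g$.

## 5 Plug-in Solver Approach for Linear Transition Models

### 5.1 Minimax Sample Complexity

**Theorem 1** (Lower bound). *There are absolute constants $c,C>0$ with the following property. Suppose $S\ge C$, $K\ge C\log^4S$ and $\epsilon\le\min\{1/80,\ cH/\log S\}$. Then there is a feature map of dimension at most $K$, with $\log|\mathcal A|\le C\log^2S\log K$, for which every $(\epsilon,1/100)$-correct plug-in learner needs at least*
$$\frac{c\,KSH}{\epsilon\log^5S}$$
*queries.*

The hard instances are soft state aggregation models. Each feature is a probability vector, and each coordinate of $\psi$ is a distribution. Only the anchors are missing: if the $K$ unit vectors could be queried, $\widetilde O(KH^3/\epsilon^2)$ samples would suffice by Cui and Yang (2020).

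The proof constructs a function $V$ with positive mean under one action but nonpositive posterior mean at every state. Signed weights can recover the positive mean, whereas nonnegative weights cannot. A second family of rewards stops the learner from compensating by distorting other rows of the matrix.

**Theorem 2** (Upper bound). *For every linear transition model, $\epsilon\in(0,H]$ and $\delta\in(0,1)$, Algorithm 1 uses*
$$\widetilde O\Big(\frac{KSH}{\epsilon}+\frac{K^2H^4}{\epsilon^2}\Big)$$
*queries, where $\widetilde O$ hides powers of $\log(2K|X|SH/(\epsilon\delta))$. For each reward, with probability at least $1-\delta$, every $\epsilon_{\mathrm{PS}}$-optimal policy of $\widehat M$ is $(\epsilon+H\epsilon_{\mathrm{PS}})$-optimal in the true MDP.*

In the range of Theorem 1, the two bounds match up to logarithms once $S\ge KH^3/\epsilon$. The leading term is linear in $1/\epsilon$ because it pays for a bias. With $n$ samples, the negative mass of the signed estimate can be reduced to about $KS/n$. Removing negative mass $\zeta$ in an arbitrary way may change values by $\zeta H^2$, and the projection in step 3 reduces this to $O(\zeta H)$.

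### 5.2 Sample Complexity for a Given Feature Set

Theorem 1 uses specially chosen features. The next result covers all of them.

**Theorem 3** (Anchors or the whole model). *Let $\mathcal F$ be the linear class of any feature set $X\subset\mathbb R^K$. If $\epsilon\le1/(2000K^3)$ and $\delta\le\epsilon/H$, then for every $S$,*
$$\min\Big\{\mathrm{An}(450K^3\epsilon),\ \frac{\epsilon S}{256K}\Big\}\ \le\ N(\mathcal F,S)\ \le\ \mathrm{poly}\Big(K,H,\frac1\epsilon,\log\frac S\delta\Big)\min\{\mathrm{An}(\xi),\,S\}.$$

As an example, take the binary features $X=\{1\}\times\{\pm1\}^{K-1}$. The function $z\mapsto\frac12+\frac{\langle x,z\rangle}{2K}$ equals $1$ at $x$ and is at most $1-1/K$ elsewhere. Hence $\mathrm{An}(\tau)=|X|$ for $\tau<1/K$. At inverse-polynomial accuracy, a plug-in learner therefore needs as many queries as there are feature vectors, or a number linear in $S$.

The difficulty is that states start to repeat after $\sqrt S$ queries, and repetitions let the learner extrapolate beyond the queried features. We hide the informative states among heavier decoys, so that a repeated state is almost always a decoy.

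## 6 Extension to General Function Approximation

**Theorem 4** (Sample complexity for general classes). *Let $\mathcal F$ be any class as in Section 3. If $\epsilon\le1/10$ and $\delta\le\epsilon/H$, then for every $S$,*
$$\min\Big\{\frac{\epsilon^2\,\mathrm{An}(146\epsilon)}{74RH^2},\ \frac{\epsilon\sqrt S}{3H}\Big\}\ \le\ N(\mathcal F,S)\ \le\ \mathrm{poly}\Big(R,H,\frac1\epsilon,\log\frac S\delta\Big)\min\{\mathrm{An}(\xi),\,S\}.$$

Consider a family of classes with polynomial regression complexity. RL is sample-efficient for every such family by Proposition 1(3). By Theorem 4 and Proposition 1(1), a plug-in solver with polynomial sample complexity independent of $S$ exists if and only if $\mathrm{An}(\tau)$ is polynomial in $1/\tau$ and the size parameter of the family. For $\mathcal F$-models, this answers the last question of Cui and Yang (2020): whenever any plug-in estimator is sample-efficient, so is their interpolation estimator on approximate anchors.

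## 7 Discussion

We have shown that anchors are what allow an empirical MDP to be useful long before it is accurate. The lower bounds concern models built without the reward. They do not apply to estimators that use $r$, or to rewards restricted to a known low-dimensional class. Three questions remain.

- *Small state spaces.* We have not optimized the term $K^2H^4/\epsilon^2$, so the exact rate for $S<KH^3/\epsilon$ is not determined here.
- *Nonlinear classes.* Theorem 4 leaves a gap between $\sqrt S$ and $S$.
- *Computation.* Step 3 of Algorithm 1 is a convex problem, but we do not claim that it can be solved in polynomial time.

---

# Appendix

**Notations.** Unmarked norms are sup norms, and $\mathrm{sp}(g)=\max g-\min g$. We write $\widehat P_{s,a}$ for a row of $\widehat P$, and $\widehat P^\pi$ for the state transition matrix of $\pi$.

All lower-bound instances have $\mathcal A=X$ and $\phi(s,a)=a$. The *transcript* $\omega$ consists of the learner's random seed, its queries $x_1,\dots,x_n$ and the answers. It determines $\widehat P$. A learner that stops early is padded to exactly $n$ queries.

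## A Elementary Estimators

*Proof of Proposition 1.* A policy that is greedy for $Q$ is $2H\|Q-Q^*\|$-optimal (Singh and Yee, 1994). It therefore suffices to estimate $Q^*$ within $2\xi H^2$. For stochastic $\widehat P$, contraction gives $\|\widehat Q^*-Q^*\|\le H\|(\widehat P-P)V^*\|$. So in parts 1 and 2 we need only $\|(\widehat P-P)V^*\|\le2\xi H$.

We also use that the pointwise median of $k$ independent runs of the estimator in Definition 3 fails with probability at most $e^{-k/8}$, by Hoeffding's inequality.

1. Let $\widehat P_x$ be the $\lambda^x$-mixture of the empirical distributions at the anchors. Since $PV^*/H\in\mathcal F$, the interpolation error is at most $\xi H$. By Hoeffding's inequality, the sampling error is at most $\xi H$ at all anchors with probability $1-\delta$.

2. Query the list $k=\lceil8(S+\log(1/\delta))\rceil$ times. For each $E\subseteq\mathcal S$, the indicators of landing in $E$ are Bernoulli observations of $x\mapsto P_x(E)$. With probability $1-\delta$, all $2^S$ median estimates are within $\xi$. Choose distributions $\widehat P_x$ that agree with all these estimates within $\xi$. Their total variation error is at most $2\xi$.

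3. Run $\lceil H\log(1/\xi)\rceil$ steps of Q-value iteration from zero, each with fresh copies of the list. Given the current $V\in[0,H]^{\mathcal S}$, turn each sample $y$ into a $\mathrm{Bernoulli}(V(y)/H)$ variable. Estimate $PV$ within $\xi H$ by a median, and clip to $[0,H]$. The final error is at most $\xi H+\xi H^2\le2\xi H^2$.

In the linear case, choose $K$ points of $X$ with maximal absolute determinant. By Cramer's rule, every $x\in X$ has coefficients in $[-1,1]$ in this basis. It suffices to estimate $f$ within $\xi/K$ at these points. ∎

## B Probing an Empirical MDP with Rewards

Fix an $(\epsilon,\delta)$-correct learner with $\epsilon\le1/10$. For a deterministic policy $\pi$ and gaps $\Delta:\mathcal S\to(0,1]$, define the *penalty* of another policy, in the true model, as
$$\frac16\,\mathbb E\sum_{t\ge0}\gamma^t\Delta(s^t)\mathbf 1\{a^t\ne\pi(s^t)\}.$$
Call $\Delta$ *enforcing* if every policy that gives probability zero to $\pi(s)$ at some state $s$ has penalty greater than $\epsilon$ from some initial state. The constant $\Delta\equiv10\epsilon$ is always enforcing.

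**Lemma 1.** *Fix $P$, $\pi$, an enforcing $\Delta$ and $V\in[-1,1]^{\mathcal S}$. Put $f(a)=P_aV$ and $W=(I-\gamma\widehat P^\pi)^{-1}(V-\gamma f\circ\pi)$. With probability at least $1-2\delta$, for all $s,a$,*
$$\big|(\widehat P_{s,a}-\widehat P_{s,\pi(s)})W-(f(a)-f(\pi(s)))\big|\le2\Delta(s).$$

*Proof.* Consider the reward
$$r(s,a)=\tfrac12+\tfrac16\big(V(s)-\gamma f(a)-\Delta(s)\mathbf 1\{a\neq\pi(s)\}\big)\in[0,1].$$
By telescoping, the true value of any policy is $H/2+V/6$ minus its penalty. If $\pi$ is not optimal in $\widehat M$, there is a state $s$ at which all optimal policies of $\widehat M$ avoid $\pi(s)$. None of them is then $\epsilon$-optimal. So $\pi$ is optimal in $\widehat M$ with probability at least $1-\delta$.

Its value there is $H/2+W/6$, and optimality gives
$$\gamma(\widehat P_{s,a}-\widehat P_{s,\pi(s)})W-\gamma(f(a)-f(\pi(s)))\le\Delta(s).$$
Use $\gamma\ge1/2$, and repeat the argument with $-V$. ∎

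Fix an action $a_0$. Let $G=(I-\gamma\widehat P^{a_0})^{-1}$ correspond to the constant policy $a_0$. For arbitrary $V\in\mathbb R^{\mathcal S}$ and $f\in\mathbb R^X$, define
$$e(V,f)=\max_{s,a}\big|(\widehat P_{s,a}-\widehat P_{s,a_0})GV-(f(a)-f(a_0))\big|.$$
This is a seminorm in the pair $(V,f)$. It ignores additive constants and is at most $2H\|V\|+2\|f\|$.

**Lemma 2.**

(a) *For all $V$ and $f$, $\ \mathrm{sp}(f)\le\mathrm{sp}(V)+2e(V,f)$.*

(b) *Let $\delta\le\eta$. Let $P$ and $V\in[-1,1]^{\mathcal S}$ be drawn at random before the run, and suppose that $f=PV$ is nonrandom. Then $\bar V=\mathbb E[V|\omega]$ satisfies $\mathbb E\,e(\bar V,f)\le28\epsilon$.*

*Proof.* (a) Put $W=GV$, $e=e(V,f)$ and $u=\mathrm{sp}(f)-2e$. Taking $a$ to be a minimizer and a maximizer of $f$ gives, for every $s$,
$$\min W+f(a_0)-\min f-e\ \le\ \widehat P_{s,a_0}W\ \le\ \max W+f(a_0)-\max f+e.$$
Thus $0\le\mathrm{sp}(\widehat P^{a_0}W)\le\mathrm{sp}(W)-u$. Since $V=W-\gamma\widehat P^{a_0}W$, we obtain $\mathrm{sp}(V)\ge(1-\gamma)\,\mathrm{sp}(W)+\gamma u\ge u$.

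(b) Lemma 1 with $\pi\equiv a_0$ and $\Delta\equiv10\epsilon$ gives $\mathbb E\,e(V,f)\le20\epsilon+2\delta\cdot4H\le28\epsilon$. The seminorm is determined by $\omega$, so Jensen's inequality finishes the proof. ∎

## C Minimax Sample Complexity

### C.1 Lower Bound

**Lemma 3.** *Let $Z$ be an affine function of independent signs whose means lie in $[-1/2,1/2]$. Then $\mathbb E|Z-\mathbb EZ|\ge\sqrt{\mathrm{Var}(Z)/3}$ and $\mathbb P(Z\le\mathbb EZ)\ge1/12$.*

*Proof.* Assume $\mathbb EZ=0$ and $\mathbb EZ^2=1$, the constant case being trivial. Each sign has kurtosis at most $7/3$, so $\mathbb EZ^4\le3$. Hölder's inequality gives $\mathbb E|Z|\ge(\mathbb EZ^4)^{-1/2}\ge1/\sqrt3$. Finally, $\frac12\mathbb E|Z|=\mathbb EZ_-\le\mathbb P(Z\le0)^{1/2}$ by Cauchy–Schwarz. ∎

**The instance.** Let $m=\lfloor(S-2)/2\rfloor$, and let $t$ be the least odd integer with $t\ge192\log^2(30m)$. Set
$$b=\Big\lfloor\frac{K-2}{t}\Big\rfloor,\qquad\theta=\frac1{\sqrt{3t}},\qquad\rho=\frac{8400\,\eta}{\theta}.$$
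The hypotheses of Theorem 1 ensure that $m\ge1200$, $b\ge t$ and $\rho\le1$.

The states are $s_0$, $s_1$, the pairs $(y,\sigma)\in[m]\times\{\pm1\}$, and possibly one unreachable state. The feature space has two special coordinates and $t$ blocks of $b$ coordinates.

The two special unit vectors are features $e_0$ and $e_1$, which lead deterministically to $s_0$ and $s_1$. An *ordinary* feature selects one coordinate from each block and gives it weight $1/t$. Draw $v_1,\dots,v_m$ independently and uniformly from $\{\pm1\}^{tb}$. For ordinary $x$, put
$$P_x(s_0)=1-\rho,\qquad P_x(y,\sigma)=\frac{\rho}{2m}\Big(1+\frac\sigma2\langle x,v_y\rangle\Big).$$
This is a linear transition model with $b^t+2$ actions.

Let $x^*$ be a uniformly random ordinary feature, independent of $v$ and of the run. Put $u_y=\mathrm{sign}\langle x^*,v_y\rangle$, which is nonzero because $t$ is odd.

**Lemma 4.** *Given $(\omega,x^*)$, the signs $u_y$ are independent. If $n\le mb/(50\rho t)$, then with probability at least $0.8$, $|\mathbb E[u_y|\omega,x^*]|\le\theta/8$ for all $y$.*

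*Proof.* Let $I_y$ be the set of rounds $i$ whose answer has the form $(y,\sigma_i)$. The posterior of $v$ is a product over $y$, with factors proportional to
$$\prod_{i\in I_y}\Big(1+\frac{\sigma_i}2\langle x_i,v_y\rangle\Big).$$
This proves independence.

Let $k_i$ be the number of coordinates shared by the supports of $x_i$ and $x^*$, and put $L_y=\sum_{i\in I_y}k_i$. Negating $v_y$ on the support of $x^*$ flips $u_y$ and changes $\langle x_i,v_y\rangle/2$ by at most $k_i/t$. Since $\log(1+z)$ is $2$-Lipschitz on $[-1/2,1/2]$, the posterior odds of $u_y$ lie between $e^{-2L_y/t}$ and $e^{2L_y/t}$. Hence
$$|\mathbb E[u_y|\omega,x^*]|\le\tanh(L_y/t)\le L_y/t.$$

It remains to bound $L_y$. Put $\Lambda=\frac\rho m\sum_i(e^{k_i}-1)$. Given $\omega$, each $k_i$ is zero or has law $\mathrm{Bin}(t,1/b)$. Since $t\le b$, we have $\mathbb E(e^{k_i}-1)\le5t/b$. Thus $\mathbb E\Lambda\le0.1$, and $\Lambda\le1$ with probability at least $0.9$.

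Given $x^*$ and the past, an ordinary query falls in $I_y$ with probability exactly $\rho/m$. Iterated conditioning gives $\mathbb Ee^{L_y-\Lambda}\le1$. By Markov's inequality and a union bound, with probability at least $0.9$ every $y$ satisfies $L_y\le\Lambda+\log(10m)$. On both events, $L_y/t\le\log(30m)/t\le\theta/8$. ∎

The next lemma shows that a correct learner cannot distort the action $e_0$. Take $a_0=e_0$ in the definition of $G$.

**Lemma 5.** *With probability at least $1-2\delta$, the matrix $\widehat P$ has the following property. For every action $a$ and every $U\in[-1,0]^{\mathcal S}$ with $U(s_0)=0$,*
$$(\widehat P_{s_0,a}-\widehat P_{s_0,e_0})GU\le480\eta.$$

*Proof.* Apply Lemma 1 with $V=\mathbf 1_{s_0}$, $\Delta\equiv10\epsilon$, $\pi(s_0)=e_0$, and $\pi=e_1$ elsewhere. Here $V-\gamma f\circ\pi=(1-\gamma)\mathbf 1_{s_0}$, so $0\le W\le1$. For $s\ne s_0$, the lemma gives
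$$\widehat P_{s,e_0}W-\widehat P_{s,e_1}W\ge1-20\epsilon.$$
It follows that $W(s)=\gamma\widehat P_{s,e_1}W\le20\epsilon$ and $\widehat P_{s,e_0}W\ge1-20\epsilon$. Consequently,
$$W(s_0)\ge1-20\epsilon,\qquad\widehat P(s_0|s,e_0)\ge1-40\epsilon\ge1/2.$$

Let $\lambda=1-\widehat P(s_0|s_0,e_0)$. The equation $W(s_0)=1-\gamma+\gamma\widehat P_{s_0,e_0}W$ yields
$$\gamma\lambda(1-40\epsilon)\le(1-\gamma)(1-W(s_0))\le20\eta,$$
so $\lambda\le80\eta$.

Now put $W'=GU\le0$. Under $\widehat P^{e_0}$, the hitting time $T$ of $s_0$ has mean at most $2$ from every state. Moreover,
$$W'(s)=\mathbb E_s\Big[\sum_{j<T}\gamma^jU(s^j)+\gamma^TW'(s_0)\Big].$$
Therefore
$$W'(s_0)-2\ \le\ W'(s)\ \le\ W'(s_0)+2(1-\gamma)|W'(s_0)|.$$
The left inequality gives $\widehat P_{s_0,e_0}W'\ge W'(s_0)-2\lambda$. Since $W'(s_0)=\gamma\widehat P_{s_0,e_0}W'$, this implies $(1-\gamma)|W'(s_0)|\le2\lambda$. The right inequality then gives $\widehat P_{s_0,a}W'\le W'(s_0)+4\lambda$. The difference is at most $6\lambda\le480\eta$. ∎

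*Proof of Theorem 1.* Suppose a learner is correct with $\delta=1/100$ and $n\le mb/(50\rho t)$. Define $V(y,\sigma)=\frac12(\sigma u_y-\theta/8)$, and $V=0$ at the other states. Put
$$Z=(\widehat P_{s_0,x^*}-\widehat P_{s_0,e_0})GV.$$

We first show that $Z$ is usually large. By Lemma 3, $\mathbb E|\langle x^*,v_y\rangle|\ge\theta$, and this variable has variance at most $1/t$. By Chebyshev's inequality, its average over $y$ is at least $\theta/2$ with probability at least $1-12/m\ge0.99$. In that case,
$$P_{x^*}V=\frac\rho2\Big(\frac1{2m}\sum_y|\langle x^*,v_y\rangle|-\frac\theta8\Big)\ge\frac{\rho\theta}{16}=525\eta.$$

Take $\pi\equiv e_0$, $\Delta(s_0)=20\eta$, and $\Delta=10\epsilon\ge20\eta$ elsewhere. These gaps are enforcing. This is immediate for a policy that avoids $e_0$ at a state other than $s_0$. A policy that avoids $e_0$ at $s_0$ deviates at least once in any two consecutive steps, so its penalty is at least
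$$\frac{20\eta}6\cdot\frac{\gamma}{1-\gamma^2}\ge\frac{20\epsilon}{18}>\epsilon.$$
Apply Lemma 1 for each fixed $(v,x^*)$. Since $P_{e_0}V=0$, it gives $Z\ge P_{x^*}V-40\eta$ with probability at least $0.98$. Hence
$$\mathbb P(Z\ge485\eta)\ge0.97.$$

On the other hand, the conclusions of Lemmas 4 and 5 are determined by $(\omega,x^*)$, and they hold together with probability at least $0.78$. On this event, $\mathbb E[V|\omega,x^*]$ has entries in $[-1,0]$ and vanishes at $s_0$. Thus $\mathbb E[Z|\omega,x^*]\le480\eta$. Conditionally, $Z$ is affine in the independent signs $u_y$, so Lemma 3 gives
$$\mathbb P(Z\le480\eta)\ge0.78/12>0.03.$$
This is a contradiction. Therefore $n>mb/(50\rho t)=\Omega(SK/(\eta t^{5/2}))$, and $t=O(\log^2S)$. ∎

### C.2 Upper Bound

**Lemma 6.** *For every positive $q$ and every $x\in X$,*
$$\sum_y\frac{\ell(x,y)}{q(x,y)}\le2KS,\qquad\sum_y\ell(x,y)\le2K\max_z\sum_yq(z,y).$$
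*For a $q$-sample, $w_x(Z,Y)\mathbf 1\{Y=y\}$ has mean $P_x(y)$. If $q\ge P$ entrywise, its second moment is at most $\ell(x,y)$.*

*Proof.* Differentiating the objective of $\nu''$ toward the point mass at $x$ gives $\sum_yx^\top A_y(\nu'')^{-1}x/q(x,y)\le KS$. Since $A_y\succeq A_y(\nu'')/2$, the first bound follows.

In the same way, $\Sigma=\mathbb E_{\nu'}zz^\top$ satisfies $x^\top\Sigma^{-1}x\le K$. Put $c(z)=x^\top\Sigma^{-1}z$, so that $x=\mathbb E_{\nu'}[c(z)z]$ and $\mathbb E_{\nu'}c^2\le K$. For every vector $u$, Cauchy–Schwarz gives
$$\langle u,x\rangle^2\le\mathbb E_{\nu'}[c(z)^2q(z,y)]\cdot2u^\top A_yu.$$
Hence $\ell(x,y)\le2\,\mathbb E_{\nu'}[c(z)^2q(z,y)]$. Summing over $y$ proves the second bound.

The mean is $x^\top A_y^{-1}A_y\psi(y)=P_x(y)$. If $q\ge P$, the second moment is at most $x^\top A_y^{-1}A_yA_y^{-1}x=\ell(x,y)$. ∎

**Lemma 7.** *With probability at least $1-\delta/2$, step 1 ends with $q\ge P$ and $\sum_y(q(x,y)-2P_x(y))_+\le\zeta$ for all $x$.*

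*Proof.* Suppose $q\ge P$ at the start of a round. By Lemma 6 and Chebyshev's inequality, each group average is within $2\sqrt{\ell/n_0}$ of its mean with probability at least $3/4$. So $|p-P|\le2\sqrt{\ell/n_0}$ everywhere, except with probability $|X|Se^{-\iota/8}$. The updated function $q'$ then satisfies
$$P\le q'\le\max\Big\{P+4\sqrt{\ell/n_0},\ \frac q2\Big\}\le P+\frac q2+\frac{8\ell}{n_0q}.$$
Using Lemma 6 again,
$$\sum_y(q'-2P)_+\le\frac12\sum_y(q-2P)_++\frac{16KS}{n_0}\le\frac12\sum_y(q-2P)_++\frac\zeta4.$$
The initial sum is at most $S$. Induction and a union bound over the rounds finish the proof. ∎

Condition on this event and fix the reward $r$. Define
$$\mathcal H=\mathcal V_r\cup\{(U-c)_+:\ U\in\mathcal U,\ |c|\le3H\}.$$
All functions in $\mathcal H$ are bounded by $4H$.

**Lemma 8.** *With probability at least $1-\delta/2$, for all $x$,*
$$\sum_y(\widetilde P_x(y))_-\le3\zeta,\qquad\|\widetilde P_x-P_x\|_1\le\sqrt{6\zeta}+2\zeta,\qquad\sup_{g\in\mathcal H}|(\widetilde P_x-P_x)g|\le6\zeta.$$

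*Proof.* Fix $x$ and drop it from the notation. Lemma 7 gives $\sum_yq(z,y)\le3$ for all $z$. By Lemma 6, $\mathbb Ew^2\le\sum_y\ell\le6K$. Let $P^\circ$ be the estimate without clipping. Then
$$\mathbb E\|P^\circ-\widetilde P\|_1\le\mathbb E|w-\bar w|\le\mathbb Ew^2/B\le\zeta/H.$$
We bound the three expectations and then prove concentration.

*Negative mass.* Using $(a-q/2)_+\le a^2/(2q)$, we have entrywise
$$(P^\circ)_-\le(|P^\circ-P|-P)_+\le\frac{(P^\circ-P)^2}{2q}+\frac{(q-2P)_+}2.$$
So the expected negative mass of $\widetilde P$ is at most $KS/n_1+\zeta/2+\zeta\le2.5\zeta$.

*The $\ell_1$ error.* Its expectation is at most
$$\sum_y\sqrt{\ell/n_1}+\zeta\le\sqrt{6KS/n_1}+\zeta\le\sqrt{6\zeta}+\zeta.$$

*The supremum.* Clipping causes a bias of at most $4\zeta$. By symmetrization, the centered part has expectation at most
$$\frac2{n_1}\mathbb E\sup_{g\in\mathcal H}\Big|\sum_i\sigma_i\bar w_ig(Y_i)\Big|,$$
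where the $\sigma_i$ are independent uniform signs.

The admissible functions $h$ lie in a ball of radius $H$ in a $K$-dimensional normed space. Hence $\mathcal V_r$ and $\mathcal V_0$ have $(H/n_1)$-nets of size at most $(3n_1)^K$. The sub-Gaussian maximal inequality, together with $\mathbb E\sum_i\bar w_i^2\le6Kn_1$, bounds the displayed quantity for these two classes by $O(HK\sqrt{\log(3n_1)/n_1})$.

For the remaining functions we use the contraction inequality (Ledoux and Talagrand, 1991, Theorem 4.12). It states that $1$-Lipschitz maps $\varphi_i$ with $\varphi_i(0)=0$ satisfy
$$\mathbb E\sup_a\Big|\sum_i\sigma_i\varphi_i(a_i)\Big|\le2\,\mathbb E\sup_a\Big|\sum_i\sigma_ia_i\Big|.$$
Take $a_i=|\bar w_i|(U(Y_i)-c)$ and $\varphi_i(a)=\mathrm{sign}(\bar w_i)a_+$. On the right, separate $U$ from $c$. The supremum over $\mathcal U$ equals that over $\mathcal V_0$, and $c$ contributes at most $3H\sqrt{6Kn_1}$. The same bound therefore holds for all of $\mathcal H$. By the choice of $n_1$, it is at most $\zeta$.

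*Concentration.* Let $F$ be a function of $\widetilde P$ that is $1$-Lipschitz in $\ell_1$. Deleting the $i$th summand of $\widetilde P$ changes $F$ by at most $|\bar w_i|/n_1$. So the $i$th increment of the Doob martingale of $F$ is at most $(|\bar w_i|+\mathbb E|\bar w|)/n_1$ in absolute value. The increments are thus bounded by $2B/n_1$, and their conditional variances sum to at most $24K/n_1$. By the inequality of Freedman (1975), with probability at least $1-e^{-\iota}$,
$$F-\mathbb EF\le\sqrt{48K\iota/n_1}+2B\iota/n_1\le\frac{\zeta}{4H}.$$
Apply this to the negative mass, the $\ell_1$ error, and the supremum divided by $4H$. A union bound over $x$ completes the proof. ∎

**Lemma 9.** *On the event of Lemma 8, $|(\widehat P_x-\widetilde P_x)g|\le18\zeta$ for all $x$ and all $g\in\mathcal G$.*

*Proof.* The set $\mathcal G$ is compact, convex and symmetric. By the minimax theorem, the optimal value in step 3 is
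$$\max_{g\in\mathcal G}\big(\min_yg(y)-\widetilde P_xg\big).$$
Write $g=U+g_0$ with $U\in\mathcal U$ and $\|g_0\|\le1$. Put $c=\min g$, so that $|c|\le H+1$, and let $u=(U-c-1)_+\in\mathcal H$. Then $u\le g-c\le u+2$. Since $P_xu\ge0$, Lemma 8 gives
$$\widetilde P_x(g-c)\ge\widetilde P_xu-2\cdot3\zeta\ge-12\zeta.$$
The constant function $|c|$ also belongs to $\mathcal H$, so $|c-c\,\widetilde P_x\mathbf 1|\le6\zeta$. Hence $c-\widetilde P_xg\le18\zeta$. Symmetry of $\mathcal G$ gives the absolute value. ∎

*Proof of Theorem 2.* The number of queries is $\lceil\log_2(2S/\zeta)\rceil\iota n_0+n_1$, as claimed. Work on the events of Lemmas 7 and 8. The set $\mathcal G$ contains both $[-1,1]^{\mathcal S}$ and $\mathcal V_r$, and $\zeta\le1/100$. Lemmas 8 and 9 therefore give
$$\|\widehat P_x-P_x\|_1\le\sqrt{6\zeta}+20\zeta\le\frac12,\qquad\sup_{g\in\mathcal V_r}|(\widehat P_x-P_x)g|\le24\zeta.$$

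Let $D=\|(\widehat P-P)\widehat V^*\|$, and let $\mathcal T$ and $\mathcal T^\pi$ be the true Bellman operators. The function $g=\mathcal T\widehat V^*$ belongs to $\mathcal V_r$ and satisfies $\|g-\widehat V^*\|\le D$. Thus $D\le24\zeta+D/2$, which gives $D\le48\zeta$.

From $\mathcal T\widehat V^*\le\widehat V^*+D$ we obtain $V^*\le\widehat V^*+HD$. If $\pi$ is $\epsilon_{\mathrm{PS}}$-optimal in $\widehat M$, then
$$\mathcal T^\pi\widehat V^*\ge\widehat{\mathcal T}^\pi\widehat V^*-D\ge\widehat V^\pi-D\ge\widehat V^*-\epsilon_{\mathrm{PS}}-D.$$
Hence $V^\pi\ge\widehat V^*-H(D+\epsilon_{\mathrm{PS}})$. Combining the two bounds,
$$V^*-V^\pi\le96\zeta H+H\epsilon_{\mathrm{PS}}\le\epsilon+H\epsilon_{\mathrm{PS}}.\qquad∎$$

## D Necessity of Anchors

The upper bounds in Theorems 3 and 4 follow from Proposition 1, using part 1 if $\mathrm{An}(\xi)\le S$ and part 2 otherwise. We prove the lower bounds.

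**Lemma 10.** *If $\max_Xg\le\max_{\mathcal K}g+\tau$ for all $g\in\mathrm{conv}\,\mathcal F$, then $\mathrm{An}(\tau)\le|\mathcal K|$.*

*Proof.* For each $x$, the minimax theorem gives
$$\min_\lambda\sup_{g\in\mathrm{conv}\mathcal F}\Big(g(x)-\sum_{z\in\mathcal K}\lambda_zg(z)\Big)=\sup_{g\in\mathrm{conv}\mathcal F}\Big(g(x)-\max_{\mathcal K}g\Big)\le\tau.$$
The bound is two-sided because $\mathcal F$ is closed under $f\mapsto1-f$. ∎

**Decoy models.** Let $p_x$, for $x\in X$, be distributions on a finite set $E$. Let $\rho\in(0,1/2]$, and let $m$ be a positive integer with $(|E|+1)m\le S$. Assign types to the states uniformly at random, subject to these counts:

- For each $j\in E$, there are $m$ *signal* states of type $j$, each with $P_x(y)=\rho\,p_x(j)/m$.
- There are $m$ *decoys*, each with $P_x(y)=(1-\rho)/m$.
- All other states have probability zero.

For $h\in[-1,1]^E$, let $V_h$ equal $h(j)$ on signal states of type $j$ and zero elsewhere. Then $P_xV_h=\rho\,p_xh$ is nonrandom. Put $\bar V_h=\mathbb E[V_h|\omega]$.

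**Lemma 11.** *Suppose $\alpha=n/m\le1/2$. For every transcript and every state $y$:*

1. *If $y$ was never returned, then $|\bar V_h(y)|\le2|E|m/S$.*
2. *If $y$ was returned exactly once, by query $x_i$, then $|\bar V_h(y)-\rho\,p_{x_i}h|\le2\alpha\rho$.*
3. *If $y$ was returned more than once, then $|\bar V_h(y)|\le8\rho^2$.*

*Proof.* The likelihood depends only on the types of the returned states. Condition also on the types of all returned states other than $y$. The posterior weight of a type for $y$ is then its number of unused places times the likelihood of the rounds that returned $y$. At most $n$ places are used.

In case 1, $y$ is a signal state with probability at most $|E|m/(S-n)\le2|E|m/S$.

In case 2, the weights are proportional to $\rho\,p_{x_i}(j)$ and $1-\rho$, each multiplied by a factor in $[1-\alpha,1]$. After normalization, the factors lie in $[1-2\alpha,1+2\alpha]$.

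In case 3, with $k\ge2$ returns, the odds of signal against decoy are at most
$$\frac1{1-\alpha}\Big(\frac\rho{1-\rho}\Big)^k\le8\rho^2.$$
Averaging over the extra conditioning proves the claims. ∎

*Proof of Theorem 3.* Suppose a correct learner uses $1\le n\le\epsilon S/(256K)$ queries. We show that $n\ge\mathrm{An}(450K^3\epsilon)$.

Among linear functions with $\|f\|\le1$ on $X$, choose $f_1,\dots,f_K$ with maximal absolute determinant. By Cramer's rule, every such $f$ equals $\sum_jc_jf_j$ with $|c_j|\le1$. Use the decoy model with
$$E=[K]\times\{\pm1\},\qquad p_x(j,\sigma)=\frac{1+\sigma f_j(x)}{2K},\qquad\rho=\frac1{16K},\qquad m=\Big\lfloor\frac S{128K^3}\Big\rfloor.$$
This is a linear transition model. Since $S\ge256K/\epsilon\ge128K^3$, we have $m\ge S/(256K^3)$ and $\alpha\le K^2\epsilon$.

Let $h_j(j',\sigma)=\sigma\mathbf 1\{j'=j\}$, so that $PV_{h_j}=f_j/(16K^2)$. By Lemma 2(b), some transcript satisfies
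$$\sum_je\big(\bar V_{h_j},\,f_j/(16K^2)\big)\le28K\epsilon.$$
Fix this transcript, and let $\mathcal K$ be its set of queries.

Take any linear $f=\sum_jc_jf_j$ with $\max f=1$ and $\min f=-1$. Put $h=\sum_jc_jh_j\in[-1,1]^E$ and $U=16K^2\bar V_h$. Since $e$ is a seminorm, $e(U,f)\le448K^3\epsilon$. Lemma 2(a) gives
$$\mathrm{sp}(U)\ge2-896K^3\epsilon.$$

By Lemma 11, $|U(y)-f(x_i)|\le2K^3\epsilon$ if $y$ was returned exactly once, by $x_i$. At every other state, $|U(y)|\le1/2$. Hence $\min U\ge-1-2K^3\epsilon$, and so
$$\max U\ge1-898K^3\epsilon>1/2.$$
The maximum must be attained at a state returned exactly once. Therefore $\max_{\mathcal K}f\ge1-900K^3\epsilon$.

Every nonconstant $g\in\mathcal F$ is a constant plus $\frac12\mathrm{sp}(g)f$ for such an $f$, with $\mathrm{sp}(g)\le1$. Thus $\max_Xg\le\max_{\mathcal K}g+450K^3\epsilon$. The class $\mathcal F$ is convex, so Lemma 10 applies. ∎

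*Proof of Theorem 4.* Suppose a correct learner uses $1\le n\le\eta\sqrt S/3$ queries. Put $m=\lfloor\eta S/4\rfloor$. Then $m\ge\eta S/8$ and $n\le n^2\le\eta m$.

In an *ideal run*, the learner's queries are answered by uniformly random distinct states $y_1,\dots,y_n$. For such a transcript and any $f\in\mathbb R^X$, define $T_\omega f(y_i)=f(x_i)-f(a_0)$, and $T_\omega f=0$ at the other states. Then
$$e_\omega(f)=e(T_\omega f,f)$$
is a seminorm in $f$, bounded by $6H\|f\|$.

*A single function.* Fix $f\in\mathcal F$. Use the decoy model with $E=\{0,1\}$, $p_x(1)=f(x)$, $\rho=1/2$ and $h(j)=j-f(a_0)$. It is an $\mathcal F$-model by the closure property of $\mathcal F$, and $PV_h=(f-f(a_0))/2$.

Given the past, an answer repeats an earlier state with probability at most $n/(2m)$. Otherwise it is uniform over the unseen states, by symmetry. The real and ideal runs can therefore be coupled to agree with probability at least $1-\eta$. When they agree, Lemma 11 gives $\|2\bar V_h-T_\omega f\|\le2\eta$. By Lemma 2(b), the ideal run satisfies
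$$\mathbb E\,e_\omega(f)\le2\cdot28\epsilon+2H\cdot2\eta+6H\eta=66\epsilon.$$
The law of the ideal run does not depend on $f$.

*All functions at once.* Consider a subset of $\mathcal F$ whose pairwise distances exceed $2\xi$. The estimator in Definition 3 identifies each member with probability at least $3/4$ from $R$ bits. So the subset has at most $\frac432^R$ elements. A maximal such subset is an $\eta$-net of $\mathcal F$, since $2\xi\le\eta$.

Draw $J=\lceil36R/\eta^2\rceil$ independent ideal runs. For each $f$ in the net, Hoeffding's inequality shows that $\frac1J\sum_je_{\omega_j}(f)>67\epsilon$ has probability at most $e^{-J\eta^2/18}\le e^{-2R}$. Since $\frac432^Re^{-2R}<1$, some choice of runs avoids all these events. For that choice,
$$\frac1J\sum_je_{\omega_j}(g)\le67\epsilon+6H\eta=73\epsilon$$
for all $g\in\mathcal F$. By convexity, the same holds for all $g\in\mathrm{conv}\,\mathcal F$.

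Let $\mathcal K$ consist of $a_0$ and all queries of these runs. Each $g\in\mathrm{conv}\,\mathcal F$ has some $j$ with $e_{\omega_j}(g)\le73\epsilon$. Lemma 2(a) gives
$$\mathrm{sp}(g)\le\mathrm{sp}(T_{\omega_j}g)+146\epsilon\le\max_{\mathcal K}g-\min_Xg+146\epsilon.$$
Hence $\max_Xg\le\max_{\mathcal K}g+146\epsilon$. By Lemma 10,
$$\mathrm{An}(146\epsilon)\le Jn+1\le\frac{74Rn}{\eta^2},$$
which is the claimed bound. ∎
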